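# The Rate–Distortion Bound for Integrated Sensing and Communication, Proved from the Definitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-contained proof of the conditional rate–distortion bound (RDB) of Bakhshizadeh Mohajer, Dytso, Tuninetti, and Barletta, and of their outer region for integrated sensing and communication (ISAC). It covers arbitrary measurable alphabets and nonnegative measurable losses, provided the conditional laws named in the bound exist. Mutual information is defined by finite quantization, and the distortion–rate function by joint laws; we also treat the density and test-channel conventions. The earlier proof invokes the data-processing inequality. Here that step is an inclusion of sets, by a classical observation. Because the earlier proof is already short, the gain lies in the prerequisites and not in the page count. For equiprobable occupancy detection with a Gaussian scattering coefficient, we also give a shorter proof of a sensing converse at least as strong as their covariance-based one. Finally, an example with an unbounded loss shows that the RDB need not be tight at high noise.

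## I. Introduction

An ISAC transmitter uses one waveform both to carry data and to probe its surroundings. Communication favors random waveforms, while sensing often favors predictable ones [2]. A converse for this tradeoff must bound the estimation error in terms of the law of the waveform.

Bakhshizadeh Mohajer *et al.* [1] give such a converse for general priors and losses. For each waveform, they evaluate the distortion–rate function of the unknown parameter at the information that this waveform provides, and then they average. This paper proves their result directly from the definitions of the quantities involved.

### A. Prior Work

Bounding Bayes risk through rate–distortion theory goes back at least to Goblick [3], and is now taught as the mutual information method [4]. Xu and Raginsky [5] give versions conditioned on an auxiliary variable. Liu *et al.* [6] apply the method to ISAC with the information averaged over waveforms.

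The proof in [1] fixes the conditioning variable, identifies a Markov chain, applies the data-processing inequality, and averages. It is the simplest earlier proof that we know. Its one external ingredient is data processing, which is usually derived from the chain rule and the nonnegativity of conditional mutual information, or from Jensen's inequality.

We avoid that derivation by using the quantization definition of mutual information, developed by Kolmogorov, Dobrushin, and Pinsker [7], [8]. This is the general definition in [10, Sec. 8.5], the text that [1] cites for the rate–distortion function. Under it, monotonicity with respect to measurable maps is immediate.

That observation is classical [8], [9], and the plan of conditioning and then averaging is that of [1]. For the main theorem we therefore claim no new method, only a proof that needs no prior information-theoretic result.

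### B. Contributions and Outline

- In Section II, we prove Theorem 1, Corollary 1, and Theorem 2 of [1] from two definitions. This section is complete in itself.
- In Section III, we treat the density definition of mutual information and the test-channel definition of the distortion–rate function. The latter requires a kernel to exist, which is automatic in the ISAC model. We also show that the high-noise statement [1, Prop. 1] needs an additional hypothesis.
- In Section IV, we reprove the sensing part of [1, Thm. 3] in a form that is at least as strong. The new bound needs no Bhattacharyya coefficient, convex minorant, or implicit differentiation.

### C. Notation

All alphabets are measurable spaces, and all maps are measurable. A *quantizer* is a map into a finite set. Information is measured in bits and may be infinite. The symbols $\dagger$ and $\overline{\operatorname{conv}}$ denote Hermitian transpose and closed convex hull.

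The statements in [1] presuppose that certain nonnegative integrands are measurable. If one is not, its expectation below means the infimum of the integrals of its measurable majorants.

## II. ISAC Model and Main Converse

### A. System Model

We use the model of [1]. In each block of $T$ channel uses, the waveform $\mathbf X$ has a law in a prescribed set $\mathcal F$. The sensing parameter $\mathbf A\sim P_{\mathbf A}$ is independent of $\mathbf X$. Channel states $(\mathbf H_{\rm c},\mathbf H_{\rm s})$ are drawn from a kernel given $\mathbf A$. Outputs $(\mathbf Y_{\rm c},\mathbf Y_{\rm s})$ are drawn from a kernel given the waveform and the states. Integrating out the states gives a sensing kernel $P_{\mathbf Y_{\rm s}|\mathbf A,\mathbf X}$.

For a loss $d\ge0$, set

$$
D^\star(P_{\mathbf X})\triangleq\inf_\psi\mathbb E\big[d(\mathbf A,\psi(\mathbf Y_{\rm s},\mathbf X))\big],
\qquad
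R^\star(P_{\mathbf X})\triangleq\tfrac1T I(\mathbf X;\mathbf Y_{\rm c}\mid\mathbf H_{\rm c}).
$$

**Definition 1.** *The capacity–distortion region is*

$$
\mathcal C\triangleq\overline{\operatorname{conv}}\bigcup_{P_{\mathbf X}\in\mathcal F}\big\{(R,D):R\le R^\star(P_{\mathbf X}),\ D\ge D^\star(P_{\mathbf X})\big\}.
$$

### B. The Conditional Bound

**Definition 2 (Mutual information).** *For finite-valued $S,S'$ with joint mass function $p$, let $J(S;S')=\sum_{s,s'}p(s,s')\log\frac{p(s,s')}{p(s)p(s')}$. For arbitrary $V,W$,*

$$
I(V;W)\triangleq\sup_{\text{quantizers }\alpha,\beta}J\big(\alpha(V);\beta(W)\big).\tag{1}
$$

**Definition 3 (Distortion–rate function).** *For a source law $P$ and $r\in[0,\infty]$,*

$$
D_{P}(r)\triangleq\inf\big\{\mathbb E[d(V,\hat V)]:V\sim P,\ I(V;\hat V)\le r\big\},\tag{2}
$$

*where the infimum runs over joint laws of $(V,\hat V)$.*

**Theorem 1 (Conditional RDB).** *Let $(V,W)$ have conditional law $P^u$ given $U=u$. Write $P^u_V$ for its first marginal and $I_u$ for mutual information under $P^u$. Then every estimator $g$ satisfies*

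$$
\mathbb E\big[d(V,g(W,U))\big]\ \ge\ \int D_{P^u_V}\big(I_u(V;W)\big)\,P_U(\mathrm du).\tag{3}
$$

*Proof.* Fix $u$ and put $\hat V=g(W,u)$. If $\beta$ is a quantizer, then so is $w\mapsto\beta(g(w,u))$. Hence every term of the supremum (1) for $(V,\hat V)$ is also a term of the supremum for $(V,W)$, and

$$
I_u(V;\hat V)\le I_u(V;W).\tag{4}
$$

By (2),

$$
D_{P^u_V}\big(I_u(V;W)\big)\le\int d(v,g(w,u))\,P^u(\mathrm dv,\mathrm dw).
$$

The right side is measurable in $u$, and its integral against $P_U$ is the left side of (3). ∎

*Remark 1.* The formula for $J$ was never used. Theorem 1 therefore holds when $J$ is replaced by any function of finite joint mass functions, provided the same replacement is made in (1) and (2). Rate–distortion converses for other information measures originate with Ziv and Zakai [11].

**Corollary 1 (Waveform-conditioned RDB).** *For every $P_{\mathbf X}\in\mathcal F$, the risk of every sensing estimator, and hence $D^\star(P_{\mathbf X})$, is at least*

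$$
\underline D(P_{\mathbf X})\triangleq\int D_{P_{\mathbf A}}\big(I(\mathbf A;\mathbf Y_{\rm s}\mid\mathbf X=\mathbf x)\big)\,P_{\mathbf X}(\mathrm d\mathbf x).
$$

*Proof.* In Theorem 1, take $(V,W,U)=(\mathbf A,\mathbf Y_{\rm s},\mathbf X)$ and $P^{\mathbf x}=P_{\mathbf A}P_{\mathbf Y_{\rm s}|\mathbf A,\mathbf X=\mathbf x}$. The first marginal of this law is $P_{\mathbf A}$. ∎

### C. The Outer Region

**Theorem 2 (ISAC outer bound).**

$$
\mathcal C\subseteq\overline{\operatorname{conv}}\bigcup_{P_{\mathbf X}\in\mathcal F}\big\{(R,D):R\le R^\star(P_{\mathbf X}),\ D\ge\underline D(P_{\mathbf X})\big\}.
$$

*Proof.* By Corollary 1, each set in the union of Definition 1 lies in the corresponding set here. ∎

## III. Other Conventions and Tightness

### A. Mutual Information Defined by Densities

One may instead define $I(V;W)=\mathbb E[\log f(V,W)]$, where $f=\mathrm dP_{VW}/\mathrm d(P_V\times P_W)$, with $I=\infty$ if no density exists. The two definitions agree [8], but our proof does not rest on this equivalence. Only (4) has to be rechecked, and the usual proof of Gibbs' inequality does this.

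Work under $P^u$, write $h=g(\cdot,u)$, and assume $I(V;W)<\infty$. The map $(v,w)\mapsto(v,h(w))$ sends $P_{VW}$ to $P_{V\hat V}$ and $P_V\times P_W$ to $P_V\times P_{\hat V}$. Thus $(V,\hat V)$ also has a density $\hat f$ relative to the product of its marginals. Since $\ln t\le t-1$,

$$
\mathbb E\ln\frac{\hat f(V,\hat V)}{f(V,W)}
\le\int_{\{f>0\}}\hat f(v,h(w))\,P_V(\mathrm dv)P_W(\mathrm dw)-1\le0,
$$

which gives (4).

### B. Test Channels

In [1], the infimum (2) is written over test channels $P_{\hat V|V}$. If these are required to be Markov kernels, our proof is unchanged whenever the law of $(V,\hat V)$ under $P^u$ has such a kernel. The feasibility step in [1] tacitly needs the same condition.

The condition holds if the reconstruction alphabet is standard Borel, by disintegration. It also holds on all alphabets if a kernel $P_{W|V,U}$ is given: take the image of $P_{W|V=v,U=u}$ under $g(\cdot,u)$. In particular, Corollary 1 and Theorem 2 hold under either convention with no extra assumption.

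*Remark 2.* With no condition at all, the kernel version of (3) is false, as a standard nonmeasurable-set construction shows. Let $E\subset[0,1]$ have inner measure $0$ and outer measure $1$, and give $E$ the trace of Lebesgue measure. Let $W$ have this law on $E$, let $V$ be the same point viewed in $[0,1]$, and let $U$ be constant. With reconstruction alphabet $E$ and loss $\mathbf 1\{v\ne\hat v\}$, the estimator $W$ has risk $0$.

For any kernel $K$ from $[0,1]$ to $E$, the Borel function $v\mapsto K(\{v\}\cap E\mid v)$ vanishes off $E$. It therefore vanishes almost everywhere, so every kernel has distortion $1$.

### C. High Sensing Noise

Proposition 1 of [1] asserts that, if $D_{P_{\mathbf A}}(0^+)<\infty$, the RDB becomes exact as the sensing information tends to zero. Its proof uses the identity $D_{P_{\mathbf A}}(0^+)=\inf_c\mathbb E[d(\mathbf A,c)]$. We did not use this identity, and it can fail.

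**Proposition 1.** *There are a prior, a finite-valued unbounded loss, and sensing channels whose information tends to $0$, for which $D^\star\to1$ while the RDB is identically $0$.*

*Proof.* On the positive integers, let $\mathbb P[A=a]=2^{-a}$ and $d(a,c)=2^c\mathbf 1\{a=c\}$. Every constant estimate has risk $1$.

Given $A$, draw $\hat A$ uniformly from $\{n,n+1\}\setminus\{A\}$. The distortion is $0$, and

$$
I(A;\hat A)=H(\hat A)-H(\hat A\mid A)\le1-\mathbb P[A\notin\{n,n+1\}]=3\cdot2^{-n-1}.
$$

Since $n$ is arbitrary, $D_{P_A}(r)=0$ for every $r>0$.

Now let the channel reveal $A$ with probability $\varepsilon>0$, independently of $A$, and erase it otherwise. The information is $\varepsilon H(A)=2\varepsilon$, so the RDB is $0$. The Bayes risk is $1-\varepsilon$. Let $\varepsilon\to0$. ∎

For bounded losses the identity does hold. If $d\le d_{\max}$, Pinsker's inequality gives $D_{P_{\mathbf A}}(r)\ge\inf_c\mathbb E[d(\mathbf A,c)]-d_{\max}\sqrt{r\ln2/2}$.

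## IV. Occupancy Detection

### A. Model

In [1, Sec. IV], the detector knows $\mathbf X$. After removing known clutter, it observes

$$
\mathbf Y=A\,\alpha\,\mathbf u(\Theta)\mathbf v^\dagger(\Theta)\mathbf X+\mathbf Z.
$$

Here $A$ is uniform on $\{0,1\}$, $\alpha\sim\mathcal{CN}(0,\sigma_\alpha^2)$, and $\mathbf Z$ has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries. The vectors $\mathbf u,\mathbf v$ have unit norm, and $A,\alpha,\Theta,\mathbf X,\mathbf Z$ are independent. For an input of finite power, set

$$
\mathbf Q=\mathbb E[\mathbf X\mathbf X^\dagger],\qquad
\bar t_\theta=\frac{\sigma_\alpha^2}{\sigma^2}\,\mathbf v^\dagger(\theta)\mathbf Q\,\mathbf v(\theta).
$$

### B. A Covariance Bound

The following proof combines the classical calculation for a Rayleigh-fluctuating target [12] with Jensen's inequality over the waveform, as used in [2], [6].

**Theorem 3.** *In this model, every detector satisfies*

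$$
\mathbb P[\hat A\ne A]\ \ge\ \Psi(\mathbf Q)\triangleq\mathbb E_\Theta\!\left[\frac1{2+\bar t_\Theta}\right].
$$

*Proof.* Condition on $\mathbf X=\mathbf x$ and $\Theta=\theta$. Put $\mathbf b=\operatorname{vec}(\mathbf u(\theta)\mathbf v^\dagger(\theta)\mathbf x)$ and $t=\sigma_\alpha^2\|\mathbf b\|^2/\sigma^2$. If $t=0$, every test has error $1/2=1/(2+t)$.

Otherwise, given $A$, the statistic $S=|\mathbf b^\dagger\operatorname{vec}\mathbf Y|^2/(\sigma^2\|\mathbf b\|^2)$ is exponential with mean $1+At$. The likelihood ratio is $e^{tS/(1+t)}/(1+t)$. The best test thus compares $S$ with $s=(1+1/t)\ln(1+t)$, and its error is

$$
\frac{e^{-s}+1-e^{-s/(1+t)}}2
=\frac12\left(1-\frac{t}{(1+t)^{1+1/t}}\right)\ge\frac1{2+t}.
$$

The last step is Bernoulli's inequality, $(1+t)^{1+1/t}\ge2+t$.

For fixed $\theta$, the mean of $t$ over $\mathbf X$ is $\bar t_\theta$. Since $1/(2+t)$ is convex, averaging over $\mathbf X$ and then over $\Theta$ proves the claim. ∎

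### C. Comparison with the Earlier Bounds

Let $z(t)=2\sqrt{1+t}/(2+t)$ and $F(y)=\frac12(1-\sqrt{1-y^2})$. Let $H_2^{-1}$ be the inverse of the binary entropy function on $[0,1/2]$. The sensing bounds of [1, Thm. 3] are

$$
\Phi_{\rm TV}=F\big(\mathbb E[\underline z(\bar t_\Theta)]\big),\qquad
\Phi_{\rm RDB}=H_2^{-1}(2\Phi_{\rm TV}),
$$

where $\underline z$ is a particular function satisfying $0\le\underline z\le z$ (see the Appendix).

**Proposition 2.** *For every $\mathbf Q\succeq\mathbf 0$, we have $\Psi\ge\Phi_{\rm TV}\ge\Phi_{\rm RDB}$.*

*Proof.* Since $1-z(t)^2=t^2/(2+t)^2$, we have $F(z(t))=1/(2+t)$. The function $F$ is convex and increasing on $[0,1]$, so

$$
\Psi=\mathbb E[F(z(\bar t_\Theta))]\ge F\big(\mathbb E[z(\bar t_\Theta)]\big)\ge\Phi_{\rm TV}.
$$

Concavity gives $H_2(p)\ge2p$ on $[0,1/2]$, which yields the second inequality. ∎

Thus $\Psi$ may replace either sensing bound in [1, Thm. 3]. The rate constraint there is the usual Gaussian maximum-entropy bound, which we leave unchanged.

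## V. Conclusion

The conditional RDB and the ISAC outer region follow from the definitions, because a quantizer of the estimate is also a quantizer of the observation. In the occupancy model, conditioning on the angle gives a shorter route to a sensing bound that is at least as strong. Exactness at high noise is a separate matter and requires a hypothesis on the loss.

## Appendix: The Minorant in Section IV-C

In [1], $\underline z(t)=1+a_0t$ on $[0,t_0]$ and $\underline z=z$ beyond $t_0$. Here $t_0>0$ and $a_0=z'(t_0)=(z(t_0)-1)/t_0$. This condition says that $t_0$ is a stationary point of $q(t)=(1-z(t))/t$.

With $s=\sqrt{1+t}>1$,

$$
q=\frac{s-1}{(s+1)(s^2+1)},\qquad
\frac{\mathrm d\ln q}{\mathrm ds}=\frac{2(1+s+s^2-s^3)}{s^4-1}.
$$

The cubic is positive at $s=1$ and decreases strictly to $-\infty$ on $s>1$. So $q$ has exactly one stationary point, which is its maximum. Hence $q(t)\le-a_0$, that is, $1+a_0t\le z(t)$. On $[0,t_0]$ the line decreases to $z(t_0)>0$. Therefore $0\le\underline z\le z$.
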